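# Optimal Classification for the Two-Class Cryo-EM Heterogeneity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cryo-electron microscopy (cryo-EM) dataset often mixes projection images of different conformations of a molecule. We determine how well two conformations can be separated when each image carries a bounded amount of signal and the number of images is proportional to the number of unknowns. We work in a spherical shell model with known orientations, white Gaussian noise, a known positive continuous viewing density, and finitely many contrast transfer functions. The difference between the conformations is a deterministic volume. Its coarse-grained power spectrum is known, and it satisfies two non-concentration conditions.

We construct a polynomial-time estimator and compute its limiting misclassification rate and Fourier shell correlation. It recovers signal, and estimates the class populations consistently, whenever the top eigenvalue $\Lambda$ of an explicit common-lines operator exceeds one. Suppose the smaller class has probability at least $(3-\sqrt3)/6\approx0.211$. Then we prove that the estimator becomes minimax optimal among all procedures as its number of iterations grows, and that in the worst case no procedure recovers any signal when $\Lambda\le1$. In this range of populations, with uniform views and a flat spectrum, projections are as informative as whole volumes of the same signal energy. With an isotropic spectrum and one transfer function, preferred orientations lower the threshold.

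**Key words.** Cryo-electron microscopy, heterogeneity, classification, principal component analysis, phase transition, Fourier shell correlation, common lines, approximate message passing

**AMS subject classifications.** 92C55, 44A12, 62H30, 62C20, 60B20

## 1. Introduction

### 1.1. Classification from projected data

In single particle cryo-EM, each copy of a molecule is imaged once, from one direction, under heavy noise. If the molecule has two conformations, the images must be sorted and the difference between the conformations must be reconstructed. Each task depends on the other, and two images overlap only along a line in Fourier space.

Katsevich, Katsevich, and Singer [11] approached this problem by estimating the covariance matrix of the volumes. They proved consistency in fixed dimension, observed a phase transition numerically, and asked for a high-dimensional theory [11, §2.3]. Their motivation was practical. Given the number of images and the noise level, can the variability be recovered at all, and to what resolution? We answer this question for two classes, taking all estimators into account.

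### 1.2. The imaging model

All spheres and circles carry their normalized measures. Let $V_k\subset L^2(S^2)$ be the real span of the spherical harmonics of degrees $k,k-2,\dots$, with $V_k=0$ for $k<0$. Its dimension is $d_k=(k+1)(k+2)/2$. A Fourier volume is a vector
$$x=(x_0,\dots,x_K)\in\bigoplus_{k=0}^KV_k\cong\mathbb R^p,\qquad p\sim K^3/6 .$$

An imaging condition is a pair $\vartheta=(a,\theta)\in\Theta=\{1,\dots,D\}\times S^2$, consisting of a defocus group and a viewing direction. By the projection slice theorem, imaging restricts each shell to the great circle $\theta^\perp$:
$$P(\vartheta)x=\Big(\sqrt{\phi_a(k/K)/p}\ \,x_k|_{\theta^\perp}\Big)_{k=0}^K. \tag{1.1}$$
The image space is the direct sum of the spaces of restrictions, with their $L^2$ inner products. The function $\phi_a$ is the squared contrast transfer function (CTF) divided by the noise power. In-plane rotations and CTF signs act orthogonally on images and are omitted.

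For $\phi_a\equiv1$, this is the real form of the discretization in [11, §5], up to scale. Reading $u=k/K$ as a radial frequency, with the CTF constant on each shell, is an idealization that we adopt throughout. We give $\Omega=[0,1]\times S^2$ the measure $d\xi=3u^2\,du\,d\omega$.

**Assumption 1.1.** We let $K\to\infty$ and $n/p\to\alpha\in(0,\infty)$. The conditions $\vartheta_1,\dots,\vartheta_n$ are i.i.d. with a law $\nu$ whose density $\rho_a(\theta)$ is continuous and strictly positive. The functions $\phi_a\ge0$ are continuous and have no common zero, and $\int\phi_a\phi_{a'}\,du>0$ for all $a,a'$.

### 1.3. Heterogeneity problem

Suppose the conformations $X^1,X^2$ have fixed probabilities $p_1,p_2>0$. The $s$th particle is $\mu_0+z_sv$, where $\mu_0$ is the mean volume and
$$v=\sqrt{p_1p_2}\,(X^1-X^2),\qquad z_s\in\Big\{\sqrt{p_2/p_1},\ -\sqrt{p_1/p_2}\Big\}.$$
The $z_s$ have mean zero and variance one, and the covariance matrix of the volumes is $vv^T$.

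**Definition 1.2.** Let $c>0$ be a continuous function on $\Omega$, even in $\omega$. A sequence of volumes $v=v^{(K)}$ is *regular with power spectrum $c$* if:

- (V1) $p^{-1}\sum_kv_k(\omega)^2$ is bounded uniformly in $\omega$ and $K$;
- (V2) $p^{-1}\sum_k\int g(k/K,\omega)v_k(\omega)^2\,d\omega\to\int gc\,d\xi$ for every $g\in C(\Omega)$;
- (V3) $p^{-1}\sum_k\operatorname{dist}(v_k,V_{k-L})^2\to0$ for every fixed even $L$.

Condition (V2) specifies the coarse distribution of energy in Fourier space. The other two conditions prevent concentration along a few rays or in the very last angular frequencies. No randomness of $v$ is assumed.

**Problem 1.3.** Let $v$ be regular with power spectrum $c$, and write $P_s=P(\vartheta_s)$. We observe $\vartheta_s$ and
$$I_s=P_s(\mu_0+z_sv)+E_s,\qquad s=1,\dots,n. \tag{1.2}$$
The $E_s$ are standard Gaussian, and all $\vartheta_s,z_s,E_s$ are independent. Given $c$, $\rho_a$ and $\phi_a$, estimate the labels, the populations and $v$.

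We use two measures of accuracy. The *misclassification rate* $\mathrm{err}_n$ is the fraction of wrong labels, minimized over the exchange of the two classes. For $g$ on $\Omega$, let $T(g)$ be the block diagonal matrix that multiplies $x_k$ by $g(k/K,\cdot)$ and projects back onto $V_k$. For a continuous even weight $\beta\ge0$, $\beta\not\equiv0$, put $\langle x,x'\rangle_\beta=x^TT(\beta)x'$ and
$$\mathrm{FSC}_\beta(\hat v)=\frac{|\langle\hat v,v\rangle_\beta|}{\|\hat v\|_\beta\|v\|_\beta},$$
with $0/0=0$. When $\beta$ is concentrated near one radius, this is the Fourier shell correlation with the true volume.

### 1.4. Previous work

**1.4.1. Work related to cryo-EM.** Practical approaches include likelihood optimization [19], clustering by common lines [20], and covariance estimation [11, 1, 8, 22]. Andén and Singer [1] made the covariance approach tractable for nonuniform views and varying CTFs, and they too observed a phase transition. Dobriban, Leeb, and Singer [7] developed a high-dimensional theory for linearly transformed data. They assume that the matrices $P_s^TP_s$ commute, which fails for (1.1), and they optimize over a class of linear predictors. We know of no earlier sharp threshold or optimal error for Problem 1.3.

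**1.4.2. Work related to high-dimensional inference.** Optimal errors and algorithms for fully observed mixtures are studied in [13, 14, 16]. Later work treats block variance profiles [9, 17, 3], separable noise covariances [24], and a fixed number of views [18, 23]. Problem 1.3 differs in two ways. Each sample has its own operator, whose rank is a vanishing fraction of $p$. Also, the signal part of the backprojected data matrix has unbounded rank, although $vv^T$ has rank one.

We borrow several ideas:

- Our iteration is a form of approximate message passing [5]. A leave-one-out analysis of such iterations for matrices with independent entries appears in [4].
- Spectral methods obtained from linearized message passing appear in [17, 24, 23]. We analyze ours with the concentration theorem of [2] and a Fock space factorization in the spirit of Lehner [12]; compare [3].
- Reaching an eigenvector through an auxiliary linear iteration is a device from [15].
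- Deducing optimality by integrating an algorithm's error follows [6].

### 1.5. Our contribution

We show that Problem 1.3 is governed by one nonlinear equation on the space of imaging conditions. Theorem 2.2 gives an algorithm that attains the accuracy described by this equation, for every regular $v$ above an explicit threshold. Theorem 2.3 shows that, when $p_1p_2\ge1/6$, neither the accuracy nor the threshold can be improved in the worst case. The main technical step is a direct proof of state evolution for tomographic data, based on the approximate isometry in Lemma 4.1.

Section 2 constructs the estimator and states the results. Section 3 studies the projection operators. Sections 4 and 5 analyze the algorithm, and Section 6 proves the lower bound. Section 7 discusses limitations. Appendices A and B treat the limiting equation.

## 2. An estimator for Problem 1.3

### 2.1. The limiting equation

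Let $\mathcal Fg(\theta)$ be the mean of $g$ over $\theta^\perp$. The Funk transform $\mathcal F$ preserves continuity, is self-adjoint and compact on $L^2(S^2)$, and is injective on even functions. Define
$$(\mathcal Rg)(a,\theta)=\int_0^1\phi_a(u)\,\mathcal F[g(u,\cdot)](\theta)\,3u^2du,\qquad (\mathcal Bm)(u,\omega)=\alpha\sum_a\phi_a(u)\,\mathcal F[\rho_am_a](\omega).$$
Then $\mathcal B=\alpha\mathcal R^*$ with respect to $d\xi$ and $\nu$. For $m\ge0$ on $\Theta$, set
$$\gamma[m]=\frac{c}{1+c\,\mathcal Bm},\qquad q[m]=\frac{c\,\mathcal Bm}{1+c\,\mathcal Bm},\qquad \mathcal Tm=\mathcal R\big(c\,q[m]\big). \tag{2.1}$$
We often use the identities $\gamma=c(1-q)$ and $q=\gamma\,\mathcal Bm$.

Next consider the scalar observation $b=\tau z+\sqrt\tau\,G$, where $z$ is distributed as $z_s$ and $G$ is standard normal. Define
$$f(b,\tau)=\frac{\mathbb E_z\,z e^{bz-\tau z^2/2}}{\mathbb E_z\,e^{bz-\tau z^2/2}},\qquad \Phi(\tau)=\mathbb Ef^2=\mathbb E\,zf=1-\mathbb E\,\partial_bf. \tag{2.2}$$
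These expectations agree because $f$ and $\partial_bf$ are the posterior mean and variance. Comparison with the best linear estimate gives $\Phi(\tau)\ge\Phi_0(\tau):=\tau/(1+\tau)$. Let $\mathrm{Err}(\tau)$ be the least probability of error in guessing $z$ from $b$. For equal populations, $\mathrm{Err}(\tau)=\mathbb P[G>\sqrt\tau]$.

The equation governing Problem 1.3 is
$$\tau=\mathcal T\Phi(\tau),\qquad \tau\in C(\Theta),\quad\tau\ge0. \tag{2.3}$$
Here $\tau(\vartheta)$ is the signal-to-noise ratio available for classifying an image. In the reconstruction, that image counts as a fraction $m=\Phi(\tau)$ of a labeled image.

The linearization of (2.3) at zero is the *common-lines operator* $\mathcal G=\mathcal R\,c^2\mathcal B$ on $L^2(\nu)$. To find its kernel, choose $\omega\perp\theta$ and then $\theta'\perp\omega$, both uniformly. The longitude and colatitude of $\theta'$ about $\theta$ are then uniform and independent. Hence
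$$\mathcal G(\vartheta,\vartheta')=\frac{2\alpha}{\pi|\theta\times\theta'|}\int_0^1\phi_a(u)\phi_{a'}(u)\;c\Big(u,\frac{\theta\times\theta'}{|\theta\times\theta'|}\Big)^2\,3u^2du. \tag{2.4}$$
The integral runs along the common line of the two images. Up to a constant, the prefactor is the reciprocal of the triangular area filter of [11], now evaluated at two viewing directions. Let $\Lambda$ be the largest eigenvalue of $\mathcal G$.

**Proposition 2.1.** *If $\Lambda>1$, the equation $\tau=\mathcal T\Phi_0(\tau)$ has a unique nonzero solution $\tau^0$, and it is strictly positive. The iterates $\tau^{i+1}=\mathcal T\Phi(\tau^i)$ increase uniformly to a solution $\tau^*$ of (2.3). If $p_1p_2\ge1/6$, then (2.3) has exactly one nonzero solution when $\Lambda>1$ and none when $\Lambda\le1$.*

The proof is in Appendix A. We set $\tau^*=0$ when $\Lambda\le1$, and write
$$q^0=q[\Phi_0(\tau^0)],\qquad q^{i+1}=q[\Phi(\tau^i)],\qquad q^*=q[\Phi(\tau^*)].$$

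### 2.2. Constructing an estimator

Put $H_s=P_s^TP_s$ and $A=\sum_sH_s$. A subscript $s$ on a function on $\Theta$ denotes evaluation at $\vartheta_s$.

**Algorithm 1** (for $\Lambda>1$, with $J$ iterations).

1. *Remove the mean.* Draw $E_0\sim\mathcal N(0,\mathrm I_p)$ and put $\tilde\mu=A^{-1}\sum_sP_s^TI_s-A^{-1/2}E_0$. Let $Y$ have columns $y_s=P_s^T(I_s-P_s\tilde\mu)$.

2. *Initialize.* Let $(w^0,\zeta)$ be an eigenvector for the smallest eigenvalue of
$$\mathcal K=\begin{pmatrix}T(c^{-1}+\mathcal B1)&-Y\\-Y^T&\operatorname{diag}\big(1+(\mathcal Rc)_s\big)\end{pmatrix},$$
scaled so that $\|\zeta\|^2=n\int\Phi_0(\tau^0)\,d\nu$. Put $b^0_s=(1+\tau_s^0)\zeta_s$.

3. *Estimate the populations.* Choose $\hat p_1\in\{1/n,\dots,1-1/n\}$ so that the characteristic function of $z$ is closest in $L^2[-1,1]$ to
$$t\mapsto\frac1n\sum_s\exp\Big(\frac{\mathrm it\,b_s^0+t^2/2}{\tau_s^0}\Big).$$
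Use $\hat p_1$ in place of $p_1$ in steps 4 and 5.

4. *Refine.* For $i=0,\dots,J-1$, put $m=\Phi(\tau^i)$, $\gamma=\gamma[m]$, $\zeta_s=f(b^i_s,\tau^i_s)$, and
$$w^{i+1}=T(\gamma)\big(Y\zeta-T(\mathcal B(1-m))\,w^i\big),\qquad b_s^{i+1}=y_s^Tw^{i+1}-(\mathcal R\gamma)_s\zeta_s,\qquad\tau^{i+1}=\mathcal Tm .$$

5. *Output* $\hat p_1$ and $\hat v=w^J$. Label image $s$ by the scalar Bayes rule for $(b^J_s,\tau^J_s)$.

Step 4 alternates soft classification with a Wiener-filtered reconstruction. The two subtracted terms prevent an image from being matched against its own noise.

### 2.3. Optimality of the estimator

**Theorem 2.2.** *Suppose Assumption 1.1 holds and $\Lambda>1$. Let $p_1\in(0,1)$, let $\mu_0$ be arbitrary, and let $v$ be regular with power spectrum $c$. Then $\hat p_1\to p_1$ in probability, up to exchange of the classes. For each fixed $J\ge0$, in probability,*
$$\mathrm{err}_n\to\int\mathrm{Err}(\tau^J)\,d\nu,\qquad \mathrm{FSC}_\beta(\hat v)^2\to\frac{\int\beta c\,q^J\,d\xi}{\int\beta c\,d\xi}.$$
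*As $J\to\infty$, these limits converge to the same expressions with $\tau^*$ and $q^*$.*

**Theorem 2.3.** *Suppose Assumption 1.1 holds and $p_1p_2\ge1/6$. Consider any sequence of estimators, which may use $\mu_0$ and $p_1$. If $v\sim\mathcal N(0,T(c))$, then*
$$\liminf\mathbb E\,\mathrm{err}_n\ge\int\mathrm{Err}(\tau^*)\,d\nu,\qquad \limsup\mathbb E\,\mathrm{FSC}_\beta(\hat v)\le\bigg(\frac{\int\beta c\,q^*\,d\xi}{\int\beta c\,d\xi}\bigg)^{1/2}.$$
*Each inequality also holds along some deterministic regular sequence with power spectrum $c$. For $\Lambda\le1$, the right-hand sides are $\min(p_1,p_2)$ and $0$.*

Together, the theorems give the exact asymptotic minimax accuracy when $p_1p_2\ge1/6$. The same algorithm is optimal for classification and for every weight $\beta$.

The algorithm runs in polynomial time. By Lemma 5.1, the power method carries out step 2 to accuracy $o(1)$ in $O(\log n)$ iterations. After step 1, the images enter only through $O(\log n+J)$ products with $Y$ or $Y^T$. No operator on covariance matrices is formed.

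### 2.4. Connection to high-dimensional PCA

*Projection costs nothing for uniform views and a flat spectrum.* Take $D=1$, $\rho=\phi=1$ and $c\equiv\lambda$, so that $\lambda$ is the signal energy per image. Then $\Lambda=\alpha\lambda^2$, and (2.3) becomes
$$q=\frac{\alpha\lambda\,\Phi(\lambda q)}{1+\alpha\lambda\,\Phi(\lambda q)}.$$
This is the equation for clustering fully observed vectors of signal energy $\lambda$ [13, 14]. Step 2 alone gives $q^0=(\alpha\lambda^2-1)/(\alpha\lambda^2+\lambda)$, the classical PCA correlation recalled in [11, §2.3].

For the parameters $n=10^4$ and $K=15$ used in [11], the threshold $\lambda=\sqrt{p/n}$ corresponds to $\mathrm{SNR}_{\rm het}\approx0.0013$ in their units. They report a transition between $0.001$ and $0.003$. Their phantoms do not have flat spectra, so this is only a check of scale.

*Preferred orientations lower the threshold.* Let $D=1$ and $c=c(u)$. Testing $\mathcal G$ on the constant function gives
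$$\Lambda\ge\alpha\,\|\mathcal F\rho\|_{L^2}^2\int_0^1c^2\phi^2\,3u^2du,$$
with equality for $\rho=1$. Moreover, $\|\mathcal F\rho\|_{L^2}>1$ unless the even part of $\rho$ is constant. This statement concerns the threshold, not the quality of the reconstruction above it.

*The threshold is not a resolution cutoff.* Once $\Lambda>1$, we have $q^*>0$ at every frequency. With known labels, a Wiener filter would have squared correlation $q[1]$. The whole cost of unknown labels is the replacement of the sampling density $\mathcal B1$ by $\mathcal B\Phi(\tau^*)$.

## 3. Properties of the projection operators

Below, $C$ denotes constants independent of $K$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For $H(\vartheta)=P(\vartheta)^TP(\vartheta)$ we have
$$x^TH(\vartheta)x=\frac1p\sum_k\phi_a(k/K)\,\mathcal F[x_k^2](\theta). \tag{3.1}$$

**Lemma 3.1.** *There is $\epsilon=C/K$ such that $\|H(\vartheta)\|\le\epsilon^2$, $\operatorname{tr}H(\vartheta)\le C$ and $v^TH(\vartheta)v\le C$ for all $\vartheta$. If the pairs $(\vartheta_s,\psi_s)$ are i.i.d., $\psi_s$ is bounded, and $\bar\psi=\mathbb E[\psi_s\mid\vartheta_s]$, then*
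$$\Big\|\sum_s\psi_sH_s-T(\mathcal B\bar\psi)\Big\|\to0 \tag{3.2}$$
*in probability and in every moment.*

*Proof.* The mean of $x_k^2$ over the circle $\omega\cdot\theta=t$ is a polynomial in $t$ of degree at most $2k$. It is nonnegative on $[-1,1]$, where its mean is $\|x_k\|^2$. The Gauss–Legendre rule with $2k+1$ nodes integrates it exactly, has positive weights, and has weight of order $1/(k+1)$ at $t=0$. Thus $\mathcal F[x_k^2]\le C(k+1)\|x_k\|^2$, which gives the first bound.

The second bound follows from the addition theorem: the squares of an orthonormal basis of $V_k$ sum to $d_k$. The third follows from (V1).

By (3.1) and the self-adjointness of $\mathcal F$, we have $\mathbb E\psi_sH_s=T(\mathcal B\bar\psi)/(\alpha p)$. The summands in (3.2) have norm $O(\epsilon^2)$ and total matrix variance $O(\epsilon^2)$. The matrix Bernstein inequality [21] completes the proof. ∎

We will repeatedly use
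$$n\epsilon^4=O(1/K)\to0. \tag{3.3}$$

Let $g\in C(\Omega)$ be even in $\omega$, and write $g_k=g(k/K,\cdot)$. A bounded deterministic sequence of block diagonal matrices $M=\bigoplus_kM_k$ *has symbol $g$* if, for every $\kappa>0$, there is an even $L$ such that
$$\|M_kx-g_kx\|\le\kappa\|x\|\qquad\text{for all large }K,\text{ all }k,\text{ and all }x\in V_{k-L}.$$

**Lemma 3.2.** *The matrix $T(g)$ has symbol $g$. Symbols respect sums, products, and continuous functions of symmetric matrices. If $M$ has symbol $g$, then:*

1. *$p^{-1}\operatorname{tr}M\to\int g\,d\xi$, and $\operatorname{tr}(H(\cdot)M)\to\mathcal Rg$ uniformly;*
2. *$p^{-1}v^TMv\to\int gc\,d\xi$;*
3. *$v^TH(\cdot)Mv\to\mathcal R(cg)$ and $\|P(\cdot)Mv\|\to\mathcal R(cg^2)^{1/2}$ in $L^2(\nu)$;*
4. *if $g=0$, then $\|M\|_1=o(p)$ and $\|Mv\|^2=o(p)$.*

*Proof.* Approximate $g$ uniformly within $\kappa$ by $\tilde g$, an even polynomial in $\omega$ of degree $L$ with coefficients continuous in $u$. Multiplication by $\tilde g_k$ maps $V_j$ into $V_{j+L}$. This proves the assertions about $T(g)$ and products. Continuous functions are handled by polynomial approximation.

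Enlarge $L$ so that $M_k-\tilde g_k:V_{k-L}\to V_k$ has norm at most $2\kappa$. Let $S$ be restriction from $V_k$ to $\theta^\perp$. By the addition theorem, $\|S\|_F^2=d_k$, and the part of $S$ acting on $V_k\ominus V_{k-L}$ has squared Frobenius norm $d_k-d_{k-L}$. Cauchy–Schwarz gives
$$\operatorname{tr}(S^TSM_k)=d_{k-L}\,\mathcal F\tilde g_k(\theta)+O(\kappa d_k)+O\big(\sqrt{d_k(d_k-d_{k-L})}\big).$$
Summing over $k$ and letting $\kappa\to0$ proves the second limit in (1). The first limit, and the trace norm bound in (4), follow from the same splitting.

By (V3), $\sum_k\|(Mv)_k-g_kv_k\|^2=o(p)$. With (V2), this gives (2) and the rest of (4).

The right side of (3.1) makes sense for any tuple of continuous functions, and its $\nu$-integral is at most $C\|x\|^2/p$. So in (3) we may replace $Mv$ by $(g_kv_k)_k$. The resulting quadratic forms are the Funk transforms of $p^{-1}\sum_k\phi_a(k/K)g_k^jv_k^2$, for $j=1,2$. These functions are bounded by (V1) and converge weakly by (V2). Compactness of $\mathcal F$ gives (3). ∎

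**Lemma 3.3.** *There are sets $\mathscr V_K$ whose $\mathcal N(0,T(c))$-probability tends to one, such that every sequence chosen from them is regular with power spectrum $c$.*

*Proof.* For fixed $\omega$, the variables $v_k(\omega)$ are independent Gaussians of variance at most $Cp/K$. The sum in (V1) is therefore dominated by $C\chi^2_{K+1}/K$. It is a spherical polynomial of degree at most $2K$, so by Bernstein's inequality its supremum is at most twice its maximum on a suitable net of $O(K^2)$ points. The supremum thus has bounded moments, and it is bounded with probability tending to one.

The quadratic forms in (V2) and (V3) have variance $O(1/p)$. Their means have the required limits by Lemma 3.2(1) and $\sum_k(d_k-d_{k-L})=o(p)$. Now diagonalize over $L$ and a countable dense set of functions $g$. ∎

**Lemma 3.4.** *Up to an error that tends to zero in operator norm in probability, the matrix produced by step 1 has the distribution of*
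$$Y=U+N,\qquad U=[z_sH_sv]_s,\qquad N=[\eta_s]_s,\quad\eta_s=P_s^TE_s, \tag{3.4}$$
*jointly with the labels and imaging conditions.*

*Proof.* Since $\mathcal B1>0$, (3.2) shows that $A$ and $A^{-1}$ are bounded with probability tending to one. Let $\mathbf P$ stack the $P_s$. The vector $\tilde E=(\mathrm I-\mathbf PA^{-1}\mathbf P^T)E+\mathbf PA^{-1/2}E_0$ is standard Gaussian given the labels and imaging conditions. Moreover,
$$I_s-P_s\tilde\mu=z_sP_sv+\tilde E_s-P_sx,\qquad x=A^{-1}\sum_tz_tH_tv .$$
The $z_t$ are independent and centered, so $\|x\|^2=O_P(n\epsilon^2)$. The error matrix $[H_sx]_s$ has squared norm at most $\|A\|\epsilon^2\|x\|^2$, which vanishes by (3.3). ∎

From now on $Y$ denotes (3.4). We need the following published result.

**Lemma 3.5** ([2, Theorem 2.10]). *Let $X=A_0+\sum_ig_iA_i$, where the $A_i$ are symmetric $d\times d$ matrices and the $g_i$ are independent standard Gaussians. Let $X_{\rm free}=A_0\otimes1+\sum_iA_i\otimes s_i$, where $(s_i)$ is a free semicircular family. Let $\sigma_X^2=\|\sum_{i\ge1}A_i^2\|$, and let $v_X^2$ be the norm of the covariance matrix of the entries of $X$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ lies within*
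$$C\big(\sqrt{\sigma_Xv_X}\,(\log d)^{3/4}+v_Xt\big)$$
*of the spectrum of $X_{\rm free}$.*

Write $\mathcal N=\begin{pmatrix}0&N\\N^T&0\end{pmatrix}$, and define $\mathcal U$ from $U$ in the same way. Given the imaging conditions, $\sigma_{\mathcal N}^2\le C+\|A\|$ and $v_{\mathcal N}^2\le2\epsilon^2$. Also $\|\mathcal N_{\rm free}\|\le2\sigma_{\mathcal N}$, and $H_svv^TH_s\preceq(v^TH_sv)H_s$. Therefore
$$\text{all moments of }\|Y\|\text{ are bounded},\qquad\|U\|_F^2\le Cn\epsilon^2. \tag{3.5}$$

## 4. Tracking the iteration

In this section and the next, we condition on the i.i.d. marks $\chi_s=(\vartheta_s,z_s,h_s)$. Here $h_s$ is optional side information, independent of the noise, which is used in Section 6. Unless stated otherwise, $\mathbb E$ averages over $E_1,\dots,E_n$ only. We work on the event $\|A\|\le C$, and $o(\cdot)$ is understood in probability over the marks.

We write $X\simeq X'$ if $\mathbb E\|X-X'\|^2=o(n)$. The operator $\mathbb E_s$ integrates out $E_s$, and $\Delta_s=1-\mathbb E_s$. The $\Delta_s$ are commuting orthogonal projections on $L^2$.

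### 4.1. An approximate isometry

Call a continuously differentiable vector $X=X(E)$ *tame* if
$$\|X\|+\|\nabla X\|_F+\epsilon^{-1}\|\nabla X\|\le C\sqrt n\,(1+\|Y\|)^C .$$
Tameness is preserved by sums and by bounded deterministic matrices. It is preserved by coordinatewise $C^1$ maps whose derivatives and values at zero are bounded.

It is also preserved by $Y$ and $Y^T$. Indeed, differentiating the factor $Y$ in $Y\zeta$ gives a map with squared Frobenius norm $\sum_s\zeta_s^2\operatorname{tr}H_s$ and operator norm at most $\epsilon\|\zeta\|$. For $Y^Tw$, the corresponding quantities are $w^TAw$ and at most $\epsilon\|w\|$.

For tame $X$ and a $1$-Lipschitz real function $\psi$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}\psi(X)\le Cn\epsilon^2,\qquad \|X\|_*^2:=\mathbb E\|X\|^2+\sum_s\mathbb E\|\Delta_sX\|^2\le Cn. \tag{4.1}$$

For a random vector $\zeta\in\mathbb R^n$, define the centered backprojection
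$$\mathring N\zeta=\sum_s\Delta_s(\eta_s\zeta_s).$$
It has mean zero. The next lemma says that its covariance is nearly what it would be if $\zeta$ were independent of the noise.

**Lemma 4.1.** *Suppose $\|\zeta\|_*^2,\|\zeta'\|_*^2\le Cn$, and that $\zeta,\zeta'$ have fourth moments bounded by a power of $n$. Uniformly over deterministic $M$ with $\|M\|\le1$,*
$$\mathbb E\langle\mathring N\zeta,M\mathring N\zeta'\rangle=\sum_s\operatorname{tr}(H_sM)\,\mathbb E\zeta_s\zeta_s'+o(n).$$

*Proof.* For $s\ne t$, move each projection to the other factor. Since $\eta_s$ does not depend on $E_t$,
$$\mathbb E\langle\Delta_s(\eta_s\zeta_s),M\Delta_t(\eta_t\zeta_t')\rangle=\mathbb E\big[\eta_s^TM\eta_t\;\Delta_t\zeta_s\;\Delta_s\zeta'_t\big].$$
The term with $s=t$ equals
$$\mathbb E[\eta_s^TM\eta_s\,\zeta_s\zeta_s']-\mathbb E\langle\mathbb E_s(\eta_s\zeta_s),M\,\mathbb E_s(\eta_s\zeta'_s)\rangle .$$
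Bessel's inequality gives $\|\mathbb E_s(\eta_s\zeta_s)\|^2\le\epsilon^2\mathbb E_s\zeta_s^2$. So the subtracted terms sum to $O(n\epsilon^2)$.

Each variable $\eta_s^TM\eta_t-\delta_{st}\operatorname{tr}(H_sM)$ is a centered Gaussian quadratic form of variance $O(\epsilon^2)$. Its modulus exceeds $\sqrt\epsilon$ with probability smaller than any inverse power of $n$, and those events contribute $o(1)$. By Cauchy–Schwarz, the remaining error is at most $C\sqrt\epsilon\,\|\zeta\|_*\|\zeta'\|_*$. ∎

### 4.2. Gaussian coordinates

Let $q$ and $\varsigma\ge0$ be continuous even functions on $\Omega$. A pair $(w,b)\in\mathbb R^p\times\mathbb R^n$ of tame vectors *has profile $(q,\varsigma)$* if
$$\mathbb Ew\simeq T(q)v,\qquad\|\operatorname{Cov}w-T(\varsigma)\|_1=o(n),\qquad b\simeq(y_s^T\mathbb E_sw)_s. \tag{4.2}$$
To a profile we associate the functions $\lambda=\mathcal R(cq)$ and $\sigma^2=\mathcal R(cq^2+\varsigma)$ on $\Theta$.

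**Lemma 4.2.** *If $(w,b)$ has profile $(q,\varsigma)$, then*
$$(v^TH_sw)_s\simeq(\lambda_s)_s,\qquad(\|P_sw\|)_s\simeq(\sigma_s)_s, \tag{4.3}$$
*and the same holds with $\mathbb E_sw$ in place of $w$. Let $e_s$ be the unit vector in the direction of $P_s\mathbb E_sw$, or a fixed unit vector if that is zero. Then $G_s=e_s^TE_s$ is standard normal, and*
$$b\simeq b^*,\qquad b_s^*=\lambda_sz_s+\sigma_sG_s. \tag{4.4}$$

*Proof.* Both quantities in (4.3) are $C\epsilon$-Lipschitz functions of $w$. By (4.1) and (3.3), their variances tend to zero uniformly in $s$.

For their means, use
$$\mathbb E\|P_sw\|^2=\|P_s\mathbb Ew\|^2+\operatorname{tr}(H_s\operatorname{Cov}w).$$
We have $\sum_s\|P_sx\|^2\le C\|x\|^2$ and, for symmetric $M$, $\sum_s|\operatorname{tr}(H_sM)|\le C\|M\|_1$. So we may replace $\mathbb Ew$ and $\operatorname{Cov}w$ by the expressions in (4.2). Lemma 3.2 then gives (4.3).

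By (4.1), $\sum_s\mathbb E\|P_s\Delta_sw\|^2\le Cn\epsilon^2$, so $w$ may be replaced by $\mathbb E_sw$. Finally, $e_s$ is independent of $E_s$, and $y_s^T\mathbb E_sw=z_sv^TH_s\mathbb E_sw+\|P_s\mathbb E_sw\|G_s$. ∎

Combining (4.1), (4.2), (4.4) and Lemma 3.2 gives, in probability,
$$\frac{\langle w,v\rangle_\beta}p\to\int\beta cq,\qquad\frac{\|w\|_\beta^2}p\to\int\beta(cq^2+\varsigma),\qquad\frac1n\sum_s\psi(b_s,\chi_s)\to\mathbb E\psi(\lambda z+\sigma G,\chi). \tag{4.5}$$
Here $\psi$ is bounded and uniformly Lipschitz in $b$, and the last expectation includes the mark. In each case the mean converges, and (4.1) makes the fluctuations vanish.

### 4.3. One step of the iteration

**Proposition 4.3.** *Let $(w,b)$ have profile $(q,\varsigma)$. Let $\psi(b,\chi)$ be $C^1$ in $b$, with $\partial_b\psi$ and $\psi(0,\cdot)$ bounded. Evaluate $\psi$ at $(\lambda z+\sigma G,\chi)$, and suppose that the averages over $G$ and the mark*
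$$m_1=\mathbb E[z\psi\mid\vartheta],\qquad m_2=\mathbb E[\psi^2\mid\vartheta],\qquad m_3=\mathbb E[\partial_b\psi\mid\vartheta]$$
*are continuous. For a continuous even $\gamma$, put*
$$\zeta_s=\psi(b_s,\chi_s),\qquad w^+=T(\gamma)\big(Y\zeta-T(\mathcal Bm_3)w\big),\qquad b_s^+=y_s^Tw^+-(\mathcal R\gamma)_s\zeta_s. \tag{4.6}$$
*Then $(w^+,b^+)$ has profile $(\gamma\,\mathcal Bm_1,\ \gamma^2\mathcal Bm_2)$.*

*Proof.* The new vectors are tame. Put $\zeta_s^*=\psi(b^*_s,\chi_s)$, so that $\zeta\simeq\zeta^*$. Decompose
$$Y\zeta=U\zeta+\sum_sP_s^T\mathbb E_s(E_s\zeta_s)+\mathring N\zeta .$$

Applying (4.1) to each row of $U$ gives $\mathbb E\|U(\zeta-\mathbb E\zeta)\|^2\le Cn\epsilon^2\|U\|_F^2$. This is $o(n)$ by (3.3) and (3.5). Hence, by (3.2),
$$U\zeta\simeq\sum_sz_s(\mathbb E\zeta^*_s)H_sv\simeq T(\mathcal Bm_1)v .$$

For the second term, use $\|\sum_sP_s^Tx_s\|^2\le\|A\|\sum_s\|x_s\|^2$ and Bessel's inequality to replace $\zeta$ by $\zeta^*$. Gaussian integration by parts gives
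$$\mathbb E_s(E_s\zeta_s^*)=\sigma_se_s\,\mathbb E\,\partial_b\psi(b_s^*,\chi_s).$$
Lemma 4.2 allows us to replace $\sigma_se_s$ by $P_sw$. By (3.2), the second term is therefore $\simeq T(\mathcal Bm_3)w$. We have shown that
$$w^+\simeq T(\gamma)T(\mathcal Bm_1)v+T(\gamma)\mathring N\zeta. \tag{4.7}$$
By Lemma 4.1 and (3.2), $\operatorname{Cov}(\mathring N\zeta)$ is within $o(n)$ of $T(\mathcal Bm_2)$ in trace norm. The first two conditions in (4.2) now follow from Lemma 3.2(4).

For the third condition, put
$$r_s=b_s^+-y_s^T\mathbb E_sw^+=y_s^T\Delta_sw^+-(\mathcal R\gamma)_s\zeta_s .$$
We first check that Lemma 4.1 applies to $r$. For any random vector $X$, independence and Jensen's inequality give
$$\sum_s\mathbb E(y_s^T\mathbb E_sX)^2\le C\sum_s\mathbb E\|P_sX\|^2\le C\,\mathbb E\|X\|^2.$$
For $t\ne s$ we have $\Delta_t(y_s^T\mathbb E_sw^+)=y_s^T\mathbb E_s\Delta_tw^+$. Apply the inequality with $X=w^+$ and with $X=\Delta_tw^+$. Since $b^+$ is tame, this yields $\|r\|_*^2\le Cn$. The fourth moments are polynomially bounded.

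Now use the self-adjointness of $\Delta_s$, then (4.7) with $\mathbb E\mathring Nr=0$, and then Lemmas 4.1 and 3.2(1):
$$\begin{aligned}\sum_s\mathbb E\,r_s\,\eta_s^T\Delta_sw^+=\mathbb E\langle\mathring Nr,w^+\rangle&=\mathbb E\langle\mathring Nr,T(\gamma)\mathring N\zeta\rangle+o(n)\\&=\sum_s(\mathcal R\gamma)_s\,\mathbb Er_s\zeta_s+o(n).\end{aligned}$$
The signal part $(z_sv^TH_s\Delta_sw^+)_s$ is $\simeq0$. Hence $\mathbb E\|r\|^2=o(n)$. ∎

Call a profile *matched* if $\varsigma=cq(1-q)$. In that case $\lambda=\sigma^2=:\tau$. For $\psi=f(\cdot,\tau)$, equation (2.2) gives $m_1=m_2=1-m_3=m:=\Phi(\tau)$. With $\gamma=\gamma[m]$, the new profile is again matched, and
$$q^+=q[m],\qquad\tau^+=\mathcal Tm. \tag{4.8}$$
This is step 4 of Algorithm 1.

## 5. The spectral step

Throughout this section $\Lambda>1$, and we abbreviate
$$\tau=\tau^0,\quad m=\Phi_0(\tau),\quad g=1-m=\frac1{1+\tau},\quad\gamma=\gamma[m],\quad q=q^0,\quad\varsigma=cq(1-q)=\gamma^2\mathcal Bm.$$
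Let $\varrho=\max g<1$. Since $g\tau=m$ and $\gamma+cq=c$,
$$\gamma^2\mathcal B(g^2\tau)\le\varrho\,\varsigma,\qquad\mathcal R\varsigma\le\tau, \tag{5.1}$$
$$\gamma^{-1}+\mathcal Bg=c^{-1}+\mathcal B1,\qquad g^{-1}+\mathcal R\gamma=1+\mathcal Rc. \tag{5.2}$$

### 5.1. A spectral gap

**Lemma 5.1.** *There is $\kappa>0$ such that, with probability tending to one, $\mathcal K$ has at most one eigenvalue below $\kappa$.*

*Proof.* Let $\Gamma=T(1/\gamma)^{-1}$, which has symbol $\gamma$. Let $Z=\operatorname{diag}(\Gamma,(g_s)_s)$ and $\mathcal S(X)=\mathbb E\,\mathcal NX\mathcal N$. For a $p\times p$ matrix $M$ and $x\in\mathbb R^n$,
$$\mathcal S\big(\operatorname{diag}(M,x)\big)=\operatorname{diag}\Big(\sum_sx_sH_s,\ (\operatorname{tr}H_sM)_s\Big).$$
By (5.2), (3.2) and Lemma 3.2(1), in operator norm,
$$\mathcal K=Z^{-1}+\mathcal S(Z)-\mathcal U-\mathcal N+o(1). \tag{5.3}$$

*The signal.* The matrix $\Gamma^{1/2}U\operatorname{diag}(g_s)U^T\Gamma^{1/2}$ is a sum of positive semidefinite terms of norm $O(\epsilon^2)$, which are i.i.d. over the marks. By matrix Bernstein, it is within $o(1)$ of its mean $Q_nQ_n^*$. Here $Q_n:L^2(\nu)\to\mathbb R^p$ is given by
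$$Q_n\psi=\frac{\sqrt n}{\alpha p}\,\Gamma^{1/2}\,T\big(\mathcal B(\sqrt g\,\psi)\big)v .$$
By (V1),
$$\|Q_n\psi\|^2\le C\sum_a\|\mathcal F(\rho_a\sqrt{g_a}\,\psi_a)\|^2,$$
so the operators $Q_n^*Q_n$ are dominated by a fixed compact operator. For continuous $\psi$, Lemma 3.2(2) gives $\|Q_n\psi\|^2\to\langle\psi,\mathcal Q\psi\rangle$, where
$$\mathcal Q\psi=\sqrt g\;\mathcal R\big(\gamma c\,\mathcal B(\sqrt g\,\psi)\big).$$
Weak convergence and compact domination imply that $Q_n^*Q_n\to\mathcal Q$ in norm.

As in (2.4), $\mathcal Q$ has a strictly positive kernel. It fixes the positive function $m/\sqrt g$. By the Perron–Frobenius theorem for compact operators, $1$ is its largest eigenvalue and is simple. Thus the second largest eigenvalue of $Z^{1/2}\mathcal UZ^{1/2}$ stays below a constant less than one. Consequently there is a bounded positive semidefinite matrix $R$ of rank one, depending only on the marks, such that
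$$Z^{-1}-W\succeq\kappa_1\mathrm I,\qquad W=\mathcal U-R, \tag{5.4}$$
for a constant $\kappa_1>0$.

*The noise.* Write $\mathcal N=\sum_iE_iA_i$ in terms of the scalar noise coordinates. Realize $s_i=l_i+l_i^*$ on the full Fock space, where $l_il_j^*=\delta_{ij}$. Put $\ell=\sum_iA_i\otimes l_i$. Then $\mathcal N_{\rm free}=\ell+\ell^*$ and $\ell X\ell^*=\mathcal S(X)$.

We claim that $1-\ell Z$ has a bounded inverse. We have $\|(\ell Z)^j\|^2=\|\Upsilon^j(\mathrm I)\|$ for the positive map $\Upsilon(X)=\mathcal S(ZXZ)$. Let $X_0=\operatorname{diag}(0,(\tau_s)_s)$. By (3.2), Lemma 3.2(1) and (5.1),
$$\Upsilon^2(X_0)\preceq(\varrho+o(1))X_0 .$$
Both $\operatorname{diag}(0,\mathrm I)$ and $\Upsilon(\operatorname{diag}(\mathrm I,0))$ are at most $CX_0$. Hence $\|(\ell Z)^j\|$ decays geometrically, which proves the claim.

For any vector $x$, $\|\mathcal S(xx^T)\|\le2\epsilon^2\|x\|^2$. Therefore
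$$\|\ell ZW\|^2=\|\mathcal S(ZW^2Z)\|\le2\epsilon^2\|ZW\|_F^2=O(n\epsilon^4+\epsilon^2)\to0.$$
Expanding the product on the right now gives
$$Z^{-1}+\mathcal S(Z)-W-\ell-\ell^*=(1-\ell Z)(Z^{-1}-W)(1-Z\ell^*)+o(1).$$
By (5.4) and the claim, this operator is bounded below by a positive constant. Lemma 3.5 and (5.3) give $\mathcal K+R\succeq\kappa\mathrm I$ with probability tending to one. Since $R$ has rank one, the lemma follows. ∎

### 5.2. Proof of Theorem 2.2

We approximate the eigenvector in step 2 by an auxiliary iteration, which is allowed to use $v$. Start from $\tilde w^0=T(q)v$ and $\tilde b^0=Y^T\tilde w^0$. This pair has profile $(q,0)$. Repeatedly apply (4.6) with $\psi(b)=gb$, $m_3=g$, and the present $\gamma$.

By Proposition 4.3, $(\tilde w^j,\tilde b^j)$ has profile $(q,\varsigma^j)$, where
$$\varsigma^{j+1}=\gamma^2\mathcal B\big[g^2\big(\tau^2+\mathcal R(cq^2+\varsigma^j)\big)\big].$$
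This affine recursion has fixed point $\varsigma$. Its linear part $\mathcal L=\gamma^2\mathcal B\,g^2\mathcal R$ preserves positivity and satisfies $\mathcal L\varsigma\le\varrho\varsigma$, by (5.1). Hence $0\le\varsigma-\varsigma^j\le\varrho^j\varsigma$.

Since $\tilde w^0$ is deterministic, the pair $(\tilde w^1-\tilde w^0,\tilde b^1-\tilde b^0)$ has profile $(0,\varsigma^1)$. The update is linear and does not depend on $j$, so Proposition 4.3 also applies to successive differences. The $j$th difference has profile $(0,\mathcal L^j\varsigma^1)$. Therefore
$$\mathbb E\|\tilde w^{j+1}-\tilde w^j\|^2+\mathbb E\|\tilde b^{j+1}-\tilde b^j\|^2\le C\varrho^jn+o(n).$$

With $\tilde\zeta^j=g\tilde b^j$, the update can be rewritten as
$$Y\tilde\zeta^j=T(\gamma)^{-1}\tilde w^{j+1}+T(\mathcal Bg)\tilde w^j,\qquad Y^T\tilde w^{j+1}=g^{-1}\tilde\zeta^{j+1}+(\mathcal R\gamma)\tilde\zeta^j .$$
A matrix with symbol zero sends $\tilde w^j$ to a vector $\simeq0$, by (4.2) and Lemma 3.2(4). It follows from (5.2) that
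$$\mathbb E\|\mathcal K(\tilde w^j,\tilde\zeta^j)\|^2\le C\varrho^jn+o(n).$$
By (4.4) and (4.1), we also have $\|\tilde\zeta^j\|^2/n\to\int m\,d\nu+O(\varrho^j)$ in probability.

Lemma 5.1 now shows that $(\tilde w^j,\tilde\zeta^j)$ is close to the normalized eigenvector in step 2. The error in Lemma 3.4 does not affect this conclusion. Precisely, there are numbers $\kappa_j\to0$ such that, with probability at least $1-\kappa_j-o(1)$,
$$\min_\pm\|(w^0,b^0)\pm(\tilde w^j,\tilde b^j)\|\le\kappa_j\sqrt n. \tag{5.5}$$
Reversing the sign of the eigenvector only exchanges the classes in the output. We may therefore assume that the two pairs have the same sign.

By (4.5) and (5.5), the function in step 3 converges to the characteristic function of $z$. That characteristic function depends continuously and injectively on $p_1\in(0,1)$, and it tends to the constant $1$ at both endpoints. Hence $\hat p_1\to p_1$.

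Finally, apply $J$ steps of (4.6) to $(\tilde w^j,\tilde b^j)$. Use the denoisers and filters of step 4 for the true $p_1$, and the exact functions $m_3$ required by Proposition 4.3. As $j\to\infty$, the starting profile converges uniformly to the matched profile $(q,\varsigma)$. The later profiles and the functions $m_3$ therefore converge to those of the matched recursion (4.8).

On the event $\|Y\|\le C$, a fixed number of steps depends continuously on all its inputs, uniformly in $n$. Here vectors are measured in the norm $\|\cdot\|/\sqrt n$, matrices in operator norm, and coefficients and denoisers in supremum norm. By (5.5) and Lemma 3.4, the output $(w^J,b^J)$ thus satisfies (4.5) with the matched profile $q^J$.

This gives the limit of $\mathrm{FSC}_\beta$. Since $\tau^J>0$, the limiting coordinate has a density, and the misclassification rate converges as well. The limit $J\to\infty$ follows from Proposition 2.1. ∎

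## 6. A lower bound for all estimators

We now prove Theorem 2.3. Assume $p_1p_2\ge1/6$, subtract the known $\mu_0$, and draw $v\sim\mathcal N(0,T(c))$. In this section, expectations are over all randomness.

Enlarge the experiment in two ways. Replace $v$ by $\sqrt t\,v$, where $0<t\le1$. Also reveal hints $h_s=\delta z_s+\sqrt\delta\,G_s'$, where $\delta>0$ and the $G'_s$ are independent standard normals. Define $\gamma,q,\mathcal T$ with $tc$ in place of $c$. By Lemmas A.1 and B.1, the system
$$m=\Phi(\tau+\delta),\qquad\tau=\mathcal Tm \tag{6.1}$$
has a unique solution, and it is continuously differentiable in $(t,\delta)$.

Run (4.6) from $w^0=0$, $b^0=0$, with the denoiser $f(b+h,\tau+\delta)$ at the current value of $\tau$ and the corresponding filter $\gamma[m]$. As in (4.8), the profiles are matched, and their parameters converge to the solution of (6.1). Call the iterates $w^i,\zeta^i$.

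Lemma 3.3 lets us apply Section 4. All the normalized losses below are uniformly integrable, because $\|A\|$, $\|Y\|$ and $\|v\|^2/n$ have bounded moments. Letting $n\to\infty$ and then $i\to\infty$, Lemma 4.2 gives
$$\frac1n\mathbb E\|z-\zeta^i\|^2\to\int(1-m)\,d\nu,\qquad\frac1n\sum_s\mathbb E\|\sqrt t\,z_sP_sv-\zeta^i_sP_sw^i\|^2\to\int(t\mathcal Rc-m\tau)\,d\nu. \tag{6.2}$$

**Lemma 6.1.** *Let $t=1$ and $\delta>0$, and let $\hat z$ be the posterior mean of $z$. Then*
$$\lim_{i\to\infty}\limsup_{n\to\infty}\frac1n\mathbb E\|\hat z-\zeta^i\|^2=0 .$$

*Proof.* Let $n\mathcal I_n(t,\delta)$ be the mutual information between $(v,z)$ and the observations, given the imaging conditions. In a Gaussian channel, the derivative of mutual information with respect to the signal-to-noise ratio is half the minimum mean squared error [10]. The estimators in (6.2) therefore give
$$\limsup\partial_\delta\mathcal I_n\le\frac12\int(1-m)\,d\nu,\qquad\limsup\partial_t\mathcal I_n\le\frac1{2t}\int(t\mathcal Rc-m\tau)\,d\nu. \tag{6.3}$$

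Let $\iota(\tau)$ be the mutual information of the scalar observation, so that $\iota'=(1-\Phi)/2$. Define
$$\Psi=\int\iota(\tau+\delta)\,d\nu+\frac1{2\alpha}\int\log(1+tc\,\mathcal Bm)\,d\xi+\frac12\int(t\mathcal Rc-\tau)(1-m)\,d\nu .$$
Its variations in $\tau$ and $m$ are $\frac12(m-\Phi(\tau+\delta))$ and $\frac12(\tau-\mathcal Tm)$. Both vanish at the solution of (6.1). Along that solution, the derivatives of $\Psi$ in $\delta$ and $t$ are exactly the right-hand sides in (6.3). For the derivative in $t$, we use
$$\frac1\alpha\int q\,d\xi=\int m\,\mathcal R\gamma\,d\nu=\int m(t\mathcal Rc-\tau)\,d\nu .$$

Fix $\delta_0>0$, and follow the path $(0,\delta_0)\to(1,\delta_0)\to(1,\infty)$. At its start, $\mathcal I_n=\Psi=\iota(\delta_0)$. At its end the labels are known, so
$$\mathcal I_n(1,\infty)=\iota(\infty)+\frac1{2n}\mathbb E\log\det\Big(\mathrm I+T(c)^{1/2}\sum_sz_s^2H_s\,T(c)^{1/2}\Big).$$
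By Lemmas 3.1 and 3.2, this converges to $\Psi(1,\infty)$. Thus the integral of $\partial\mathcal I_n-\partial\Psi$ along the path tends to zero.

On the two segments, $\partial\mathcal I_n$ is bounded by $C$ and by the integrable function $\frac12(1-\Phi(\delta))$, respectively. By (6.3) and dominated convergence, the positive part of $\partial\mathcal I_n-\partial\Psi$ tends to zero in $L^1$. Hence so does the whole difference.

The functions $\partial_\delta\mathcal I_n(1,\cdot)$ are monotone and their $L^1$ limit is continuous. So the convergence is pointwise for $\delta>\delta_0$, that is,
$$\frac1n\mathbb E\|z-\hat z\|^2\to\int(1-m)\,d\nu.$$
Now use (6.2) and $\mathbb E\|\hat z-\zeta^i\|^2=\mathbb E\|z-\zeta^i\|^2-\mathbb E\|z-\hat z\|^2$. ∎

*Proof of Theorem 2.3.* Take $t=1$. Let $x_0\in\mathbb R$ and $x\in\mathbb R^n$ be computed without the hints. Put $S=\operatorname{sign}(x_0+x^Th/\delta)$. Then
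$$|x_0+x^Tz|\le S(x_0+x^Tz)+2\delta^{-1/2}|x^TG'|.$$
Conditioning on all the observations gives
$$\mathbb E|x_0+x^Tz|\le\mathbb E|x_0+x^T\hat z|+2\delta^{-1/2}\,\mathbb E\|x\|. \tag{6.4}$$

*Classification.* Let $L$ be the affine function taking the two values of $z_s$ to $\pm1$, and let $\hat L_s=\pm1$ be the estimated labels. Then $1-2\,\mathrm{err}_n=n^{-1}|\sum_s\hat L_sL(z_s)|$. By (6.4), Lemma 6.1 and (4.5),
$$\limsup\mathbb E(1-2\,\mathrm{err}_n)\le\lim\frac1n\sum_s\mathbb E|L(\hat z_s)|=\int\big(1-2\,\mathrm{Err}(\tau+\delta)\big)\,d\nu. \tag{6.5}$$

*Reconstruction.* Given $z$ and the observations, $v$ is Gaussian with bounded covariance and mean $(T(c)^{-1}+\sum_sz_s^2H_s)^{-1}Yz$. By (3.2), this mean differs by $o(\sqrt n)$ in $L^2$ from $MYz$, where
$$M=\big(T(c)^{-1}+T(\mathcal B1)\big)^{-1}.$$
Normalize $\|\hat v\|_\beta=1$ and apply (6.4) with $x=Y^TMT(\beta)\hat v$. We obtain
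$$\mathbb E|\langle\hat v,v\rangle_\beta|\le\mathbb E\|MY\hat z\|_\beta+o(\sqrt n).$$
Conditioning also gives
$$\mathbb E\|MY\hat z\|_\beta^2=\mathbb E\langle MY\hat z,MYz\rangle_\beta=\mathbb E\langle MY\hat z,v\rangle_\beta+o(n).$$

Replace $\hat z$ by $\zeta^i$, using Lemma 6.1. With the coefficients of the $i$th step, (4.6) reads
$$Y\zeta^i=T(\gamma)^{-1}w^{i+1}+T(\mathcal B(1-m))w^i.$$
The symbols of the two matrices on the right add up to $c^{-1}+\mathcal B1$, the reciprocal of the symbol of $M$. The profiles of both $w^i$ and $w^{i+1}$ converge to $q[m]$, with $m$ from (6.1). So (4.2) and Lemma 3.2 give
$$\frac1p\,\mathbb E\|MY\hat z\|_\beta^2\to\int\beta c\,q[m]\,d\xi.$$
Since $\|v\|_\beta^2/p\to\int\beta c\,d\xi$,
$$\limsup\mathbb E\,\mathrm{FSC}_\beta(\hat v)\le\bigg(\frac{\int\beta c\,q[m]\,d\xi}{\int\beta c\,d\xi}\bigg)^{1/2}. \tag{6.6}$$

Let $\delta\downarrow0$ in (6.5) and (6.6). By Lemma A.1, $\tau$ decreases to $\tau^*$, which proves both inequalities.

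Both losses are bounded, and the sets $\mathscr V_K$ have probability tending to one. For either loss, $\mathscr V_K$ therefore contains a volume on which the estimator does no better than its Gaussian average, up to $o(1)$. These volumes form the required regular sequence. ∎

## 7. Discussion

Equation (2.3) converts the number of images, the viewing density, the CTFs and the power spectrum of a conformational change into an attainable classification error and FSC curve. When $p_1p_2\ge1/6$, these are the best attainable in the worst case. The equation can be evaluated before any data are collected.

Several restrictions remain. We treat only two classes. For $p_1p_2<1/6$, Theorem 2.2 still holds, but we do not prove optimality. In that range $\Phi$ is convex near zero, and our uniqueness argument fails. The optimality is minimax over volumes with a given power spectrum, so further knowledge, such as a mask or an atomic model, can help. The orientations and the power spectrum are assumed known. Finally, the results are asymptotic, and we have not tested the algorithm numerically.

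## Appendix A. Solutions of the limiting equation

**Lemma A.1.** *Let $F:[0,\infty)\to[0,1]$ be smooth, increasing and concave, with $F(0)=0$ and $F'(0)=1$. Consider continuous nonnegative solutions of $\tau=\mathcal TF(\tau+\delta)$.*

1. *For $\delta=0$, there is exactly one nonzero solution if $\Lambda>1$, and it is strictly positive. There is none if $\Lambda\le1$.*
2. *For $\delta>0$, there is exactly one solution, and iteration from zero converges to it uniformly. As $\delta\downarrow0$, it decreases uniformly to the largest solution for $\delta=0$. If $c$ is replaced by $tc$, the solution is $C^1$ in $(t,\delta)\in(0,\infty)^2$.*

*Proof.* By (2.1), $\mathcal T$ is monotone and bounded by $\mathcal Rc$, and
$$\frac{\mathcal Gm}{1+C\|m\|_\infty}\le\mathcal Tm\le\mathcal Gm,\qquad|\mathcal Tm-\mathcal Tm'|\le\mathcal G|m-m'|. \tag{A.1}$$
For strictly positive $m$ and $0<\kappa<1$, we also have $\mathcal Tm<\mathcal Gm$ and $\mathcal T(\kappa m)>\kappa\mathcal Tm$ everywhere.

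The kernel (2.4) lies between a positive constant and $C/|\theta\times\theta'|$. The lower bound makes every nonzero solution strictly positive. The upper bound belongs to $L^r(S^2)$ for every $r<2$. Hence $\mathcal G$ maps $L^2$ boundedly into $L^3$, and $L^3$ boundedly into $C(\Theta)$.

Two facts follow. The top eigenfunction $\psi$ of $\mathcal G$ can be taken continuous and strictly positive. Also, by (A.1), $\mathcal T$ takes bounded monotone sequences to uniformly convergent sequences.

*Existence.* If $\delta>0$, iteration from zero increases to a solution. If $\delta=0$ and $\Lambda>1$, then (A.1) gives $\mathcal TF(\kappa\psi)\ge\kappa\psi$ for small $\kappa$, and we iterate from $\kappa\psi$. Conversely, a nonzero solution for $\delta=0$ satisfies $\tau<\mathcal G\tau$, because $F(\tau)\le\tau$. Pairing with $\psi$ gives $\Lambda>1$.

*Comparison.* Let $\tau,\tau'$ be positive solutions for parameters $\delta\ge\delta'$, and suppose $\kappa=\min(\tau/\tau')<1$. Concavity gives $F(\tau+\delta)\ge\kappa F(\tau'+\delta')$. Hence $\tau>\kappa\tau'$ everywhere, a contradiction. This proves uniqueness and monotonicity in $\delta$. The limit as $\delta\downarrow0$ is then a solution for $\delta=0$ that dominates every other one.

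*Differentiability.* Let $\mathcal D$ be the derivative of $\tau\mapsto\mathcal TF(\tau+\delta)$ at the solution. It preserves positivity, and concavity gives $\mathcal D(\tau+\delta)\le\tau$. Its spectral radius on $C(\Theta)$ is thus at most $\max\tau/(\tau+\delta)<1$, so the implicit function theorem applies. ∎

*Proof of Proposition 2.1.* Apply the lemma to $F=\Phi_0$ to obtain $\tau^0$. Since $\Phi$ is increasing and $\Phi\ge\Phi_0$, the sequence $\tau^i$ increases. It converges uniformly to a solution of (2.3), as in the proof above. The last assertion follows by taking $F=\Phi$, using Lemma B.1. ∎

## Appendix B. Concavity of $\Phi$

The boundary $p_1p_2=1/6$ also arises in asymmetric community detection [25], and the case $p_1=p_2$ of the next lemma appears in [6].

**Lemma B.1.** *The function $\Phi$ is increasing, and $\Phi'(0)=1$. It is concave if $p_1p_2\ge1/6$.*

*Proof.* Put $s=\tau/(p_1p_2)$. Let $\varpi_s$ be the posterior probability of the first class, and let $V=\varpi(1-\varpi)$. Then $1-\Phi=\mathbb EV/(p_1p_2)$. The filtering equation is $d\varpi=V\,dB_s$, for a Brownian motion $B$. Itô's formula gives
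$$\frac d{ds}\mathbb EV=-\mathbb EV^2,\qquad\frac d{ds}\mathbb EV^2=\mathbb E\,V^2(1-6V).$$
The first identity proves the first sentence of the lemma. It remains to show that $\mathbb EV^2(1-6V)\le0$.

Let $x$ be half the posterior log odds, so that $V=1/(4\cosh^2x)$. Its density is proportional to $\cosh x\;e^{-2(x-x_0)^2/s}$, where $x_0=\frac12\log(p_1/p_2)$. Define $x_*>0$ by $\cosh^2x_*=3/2$. By symmetry and the hypothesis, we may assume $0\le x_0\le x_*$. Put
$$\psi(x)=\frac{\cosh^2x-3/2}{\cosh^5x}=\frac{\sinh(x+x_*)\sinh(x-x_*)}{\cosh^5x},\qquad\Xi(x)=-\int_0^x\psi .$$
We must show that $\psi$ has nonpositive integral against a Gaussian centered at $x_0$. Such a Gaussian is a mixture of indicators of intervals centered at $x_0$. So it suffices to prove
$$\Xi(x_0+y)\ge\Xi(x_0-y)\qquad\text{for all }y\ge0. \tag{B.1}$$

The function $\Xi$ is odd. It increases on $[0,x_*]$ and then decreases to $\frac32\cdot\frac{3\pi}{16}-\frac\pi4=\frac\pi{32}>0$. Hence (B.1) holds if $x_0-y\le0$ or $x_0+y\le x_*$.

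For the remaining case, we claim that $\Xi(x_*+y')\ge\Xi(x_*-y')$ for $0<y'\le x_*$. Let $r=\tanh(y')/\sqrt3\le1/3$. Since $\tanh x_*=1/\sqrt3$ and $\coth2x_*=2/\sqrt3$,
$$\frac{\psi(x_*+y')}{-\psi(x_*-y')}=\frac{1+2r}{1-2r}\Big(\frac{1-r}{1+r}\Big)^5 .$$
The logarithm of the right side vanishes at $r=0$. Its derivative is
$$\frac4{1-4r^2}-\frac{10}{1-r^2}\le\frac{36}5-10<0 .$$
Thus $\psi(x_*+y')+\psi(x_*-y')\le0$, and integration proves the claim.

Now put $x_1=x_0-y\in(0,x_*]$. In the remaining case, $x_*\le x_0+y\le2x_*-x_1$. Therefore $\Xi(x_0+y)\ge\Xi(2x_*-x_1)\ge\Xi(x_1)$, which is (B.1). ∎
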